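# Text-Level Top-H Decoding: Near-Optimal Truncation of Whole Texts under a Single Entropy Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-H decoding trades creativity against coherence by keeping as much probability mass as it can under a bound on entropy. This **entropy-constrained mass maximization** (ECMM) problem has been posed for one token at a time. Solving it at every step does not control the generated text, which can have more entropy than the untruncated model. We study ECMM for whole texts, where the domain is exponentially large.

For every hidden Markov model with $d$ states, and more generally every language model of rank $d$, we give a randomized algorithm whose running time is $(2d)^{O(1/\varepsilon)}$ times a polynomial. It obeys the entropy bound exactly and samples exactly from the truncated model. It keeps mass at least $c\,(\Gamma^*)^{1+\varepsilon}$, where $\Gamma^*$ is the optimum and $c$ can be taken close to $1/2$, or close to $1$ for large budgets. No mixing assumption is needed.

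Three lower bounds show that this is the right form of guarantee. For texts of length $T$, the mass cannot be approximated within $2^{T^{1-\zeta}}$, for any fixed $\zeta>0$, unless NP = RP. The exponent $O(1/\varepsilon)$ is optimal under the randomized Exponential Time Hypothesis. With next-token queries alone, exponentially many queries are needed even for two states. We also sample exactly from the set of all texts above a likelihood threshold, for all thresholds outside a small exceptional set.

## 1 Introduction

Truncated sampling discards unlikely tokens in order to keep generated text coherent. Top-$k$ (Fan et al., 2018), top-$p$ (Holtzman et al., 2020) and min-$p$ (Nguyen et al., 2025) choose the cutoff by heuristic rules. Baghaei Potraghloo et al. (2025) derived the cutoff from an objective: keep the most mass while reducing the entropy to a fraction $\alpha$ of its original value. Their greedy method, top-H, applies this objective to each next-token distribution. They asked for an algorithm with a provable approximation ratio that also adapts the entropy threshold during generation.

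Creativity and coherence are properties of a text, so a natural way to adapt the threshold is to give the whole text one budget. By the chain rule, the entropy of a text is the expected sum of the entropies of its steps. A text-level solution therefore decides how much entropy to spend after each prefix, taking account of what that choice does to all later steps.

This creates three difficulties. The texts cannot be sorted, and even finding the most probable one is NP-hard for a hidden Markov model (Lyngsø and Pedersen, 2002). The optimal set can have exponentially small mass, which rules out rejection sampling from the model. It can also have exponentially many members, which rules out listing it.

**Our Contributions.** We give an approximation scheme for text-level ECMM. Let $\Gamma^*(h)$ be the largest mass of a set of texts whose conditional entropy is at most $h$. For a model of rank $d$ and description length $L$, Theorem 6 produces a set $S$ with

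$$H(P(\cdot\mid S))\le h,\qquad P(S)\ \ge\ \big(\max\{\tfrac12,\,1-e^{-h}\}-\delta\big)\,\Gamma^*(h)^{1+\varepsilon},$$

and an exact sampler for $P(\cdot\mid S)$, in time $(2d)^{O(1/\varepsilon)}\,\mathrm{poly}(L,1/\delta)$. The budget may be $h=\alpha H(P)$. The theorem also covers models with fading memory, whatever their rank.

The proof rests on a reduction that holds for *every* language model. We soften the likelihood cutoff, which costs a factor $1+\varepsilon$ in the exponent (Theorem 1). We then round a decoder for the softened distribution to an implicitly represented set that can be sampled exactly (Theorem 2). The structure of the model is used only to build that decoder (Theorem 5).

Theorems 3 and 4 give the lower bounds. Theorem 7 shows that exact truncation by likelihood, although NP-hard in the worst case, can be hard only on a small set of thresholds.

## 2 Related Work

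### 2.1 Token-Level and Text-Level Decoding

Top-W (Gholami Davoodi et al., 2026) extends the top-H objective with a transport cost and remains a token-level method. Gareev et al. (2024) and Kempton and Burrell (2025) study the distortion caused by renormalizing after every token.

At the text level, most work concerns temperature. Powers of the text distribution give the best trade-off between entropy and mean log-likelihood (Zhang et al., 2021), and Karan and Du (2025) target them with a Markov chain. Sima et al. (2026) allocate one cross-entropy budget online, assuming that later conditionals do not depend on the sampled tokens. Papagiannis et al. (2026) allow this dependence and characterize their optimum by a recursion over all prefixes. To our knowledge, no efficient approximation scheme was known for text-level truncation under an entropy bound.

### 2.2 Low-Rank Models and Coresets

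Low-rank language models are a standard setting for theory (Liu and Moitra, 2025). Hidden Markov models (HMMs) are also used to guide constrained generation (Zhang et al., 2023; Sun and Meel, 2026).

The closest algorithmic work is the domain reduction of Bhattacharyya et al. (2026). They estimate total variation distance by repeatedly extending partial strings and compressing them with $\ell_1$ Lewis weights. Theorem 5 follows this plan, for a class of non-homogeneous functions. Its compression step combines known ideas:

- coresets for losses of polynomial growth (Musco et al., 2022);
- repeated removal of extremal subsets (Varadarajan and Xiao, 2012);
- barycentric spanners (Awerbuch and Kleinberg, 2008);
- random halving (Agarwal et al., 2013).

Our soft cutoff uses capped exponential weights, as in smooth boosting (Barak et al., 2009). Our rounding starts from the shifted grids of arithmetic sampling (Vilnis et al., 2023). The contributions here are the reduction from ECMM, the resulting scheme, the lower bounds and the exact-threshold theorem.

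## 3 Motivational Case Study

*Can a text-level budget be handled by applying top-H at every step, or by tuning a text-level temperature?*

**Token-level top-H.** Take 32 tokens, texts of length $T$, and $\alpha=0.4$. The first token is $a$, $b$ or $c$, with probabilities $0.34$, $0.33$ and $0.33$. After $a$, all remaining tokens are uniform. After $b$ or $c$, they are fixed.

Top-H keeps only $a$, because two tokens already have entropy above $0.4\log 3$. It then keeps four tokens at each step. The retained texts have mass $0.34\cdot 8^{-(T-1)}$ and entropy $0.4(T-1)\log 32$. For $T\ge7$, this exceeds the entropy of the *untruncated* model. Meanwhile, the two fixed texts meet the text-level budget and have mass $0.66$.

**Text-level temperature.** Let $k\ge2$. Give one text probability $2^{-3k}$, give $2^{3k}$ texts probability $2^{-5k}$ each, and divide the remaining mass among texts of probability $2^{-6k}$. With budget $3k\log 2$, the middle group is feasible and has mass $2^{-2k}$. A feasible set that avoids this group and has mass $c\,2^{-3k}$ must satisfy $c\log c\le 3k\log2$, by identity (1) below. Hence $c\le3k$.

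Now raise all probabilities to any power $\beta$. The total weights of the three groups satisfy $w_2\le 2^{-k}w_1^{1/3}(2w_3)^{2/3}$. At every temperature, the middle group thus has probability at most $2^{1-k}$. Temperature almost never produces the texts that a good truncation needs.

## 4 Theoretical Foundation for Text-Level Truncation

### 4.1 Formulation of the Text-Level ECMM Problem

Let $P$ be a distribution on $\mathcal V^T$, where $|\mathcal V|=n\ge2$. Shorter texts are padded. Logarithms are natural, and $s(x)=\log(1/P(x))$ is the surprisal of $x$. For a set $S$ of mass $\Gamma_S=P(S)>0$, write $P_S=P(\cdot\mid S)$. Then

$$H(P_S)=\log\Gamma_S+\mathbb E_{P_S}s. \tag{1}$$

For a budget $h\ge0$, call $S$ *feasible* if $H(P_S)\le h$. The ***text-level ECMM*** problem is

$$\Gamma^*(h)=\max\{\Gamma_S:\ S\subseteq\mathcal V^T,\ H(P_S)\le h\}.$$

Singletons are feasible, so $\Gamma^*(h)\ge\max_xP(x)$. Maximizing the mass minimizes $D_{KL}(P_S\|P)=\log(1/\Gamma_S)$. It also minimizes the Jensen–Shannon divergence (Baghaei Potraghloo et al., 2025, Theorem 1).

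An algorithm *produces* $S$ if it returns a membership test for $S$ and a sampler whose law is exactly $P_S$. Our time bounds cover the construction, one membership test and the expected cost of one sample.

A model has *size* $L\ge\max\{n,T\}$ if every nonzero $P(x)$ is at least $2^{-L}$, and prefix probabilities are rationals computable in time $\mathrm{poly}(L)$. Thus $0\le s\le L$ on the support. Numerical inputs are rational, and we omit the polynomial dependence on their bit lengths.

**Definition 1 (Rank).** A model of rank $d$ is a distribution given in the form
$$P(x)=a^\top A_{1,x_1}\cdots A_{T,x_T}\,b,$$
with rational vectors $a,b$ and rational $d\times d$ matrices $A_{t,v}$. Entries may be negative. The total bit length serves as its size $L$.

An HMM with $d$ states is the case in which $A_{t,v}(i,j)$ is the probability, in state $i$ at step $t$, of emitting $v$ and moving to state $j$. We use only the following consequence of low rank.

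**Definition 2 (Screen).** Let $C\ge1$. A model has a $(D,C)$-*screen* if there is a polynomial-time procedure with the following property. Given $t$ and a nonempty list of continuations $Y\subseteq\mathcal V^{T-t}$, it returns a nonempty $B\subseteq Y$ with $|B|\le D$ and
$$\max_{y\in Y}P(uy)\le C\max_{y\in B}P(uy)\qquad\text{for every }u\in\mathcal V^t.$$
We also call $B$ a screen of $Y$.

**Lemma 1.** *(a) A model of rank $d$ has a $(d,2d)$-screen.*

*(b) Suppose that $P$ has full support, and that $P(y\mid u)\le e^cP(y\mid u')$ for all prefixes $u,u'$ of equal length and all completions $y$. Then $P$ has a $(1,e^{2c})$-screen that uses only next-token queries.*

*Proof.* See Appendix A.1. ∎

Condition (b) expresses fading memory. For example, it holds with $c$ independent of $T$ when a bounded recurrent state is updated by contractions with a common factor below one, and the token log-probabilities are Lipschitz in that state.

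### 4.2 Reduction to Soft Truncation

This subsection makes no structural assumption on $P$.

A *fractional truncation* for budget $h$ is a distribution $Q$ together with a number $\gamma>0$ such that

$$\gamma\,Q(x)\le P(x)\ \text{ for all }x,\qquad \log\gamma+\mathbb E_Qs\le h. \tag{2}$$

Let $\bar\Gamma(h)$ be the largest such $\gamma$, which exists by compactness. The first condition in (2) implies $\log\gamma+\mathbb E_Qs\le H(Q)$. So $\bar\Gamma(h)\ge\gamma$ whenever *any* decoder has entropy at most $h$ and inflates no text's probability by more than $1/\gamma$. In particular, $\bar\Gamma(h)\ge\Gamma^*(h)$. We compete against this stronger benchmark.

For an integer $m\ge1$ and a threshold $\tau>0$, define the *soft truncation* $Q_\tau$ by

$$\phi_\tau(z)=z\min\{1,(z/\tau)^m\},\qquad Z_\tau=\sum_x\phi_\tau(P(x)),\qquad Q_\tau(x)=\frac{\phi_\tau(P(x))}{Z_\tau}.$$

Texts above the threshold keep their weight. Those below it are damped by a polynomial factor.

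**Theorem 1 (Softening).** *For every $h\ge0$ there is a $\tau\in[2^{-L},1]$ such that $\big(Q_\tau,\ \bar\Gamma(h)^{1+1/m}\big)$ is a fractional truncation for budget $h$.*

*Proof.* See Appendix A.2. ∎

The distribution $Q$ in (2) can have entropy far above $h$. It must be thinned, possibly by an exponential factor, in a way that still allows sampling. Put
$$\kappa(h)=\max\{\tfrac12,\ 1-e^{-h}\}.$$

**Theorem 2 (Rounding).** *Let $h\ge0$ and $0<\delta\le1/4$. Let $(Q,\gamma)$ be a fractional truncation for budget $h$, where $Q$ is given by a procedure that computes its rational next-token probabilities. A randomized algorithm produces, with probability at least $1-\delta$, a feasible set $S$ with*
$$\Gamma_S\ge(\kappa(h)-\delta)\,\gamma.$$
*Its time is polynomial in $L$, $1/\delta$ and the time of that procedure.*

*Proof.* See Appendix A.3. ∎

Some rounding loss is necessary. If $P$ is uniform on many texts and $h$ increases to $\log(k+1)$, then $\Gamma^*(h)/\bar\Gamma(h)$ and $\kappa(h)$ both tend to $k/(k+1)$.

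### 4.3 Hardness of the Text-Level ECMM Problem

The randomized Exponential Time Hypothesis (ETH) states that, for some $c>0$, no bounded-error algorithm decides 3-SAT on $\nu$ variables in time $O(2^{c\nu})$. In the next two theorems, fix any rational $\alpha\in(0,1)$ and let $h=\alpha H(P)$. An algorithm must succeed with probability at least $2/3$.

**Theorem 3 (Computational lower bounds).** *Consider HMMs over two tokens.*

*(a) Fix $\zeta\in(0,1)$. Unless NP = RP, no polynomial-time algorithm produces a feasible set of mass at least $2^{-T^{1-\zeta}}\,\Gamma^*(h)$.*

*(b) Under the randomized ETH, for no function $g$ does an algorithm produce a feasible set of mass at least $\frac14\Gamma^*(h)^{1+\varepsilon}$ in time $g(\varepsilon)L^{o(1/\varepsilon)}$.*

*Proof.* Appendix A.4 gives a reduction from Subset Sum. ∎

**Theorem 4 (Query lower bound).** *For $1\le k<T$ there is a family of two-state HMMs over two tokens, each with $\Gamma^*(h)\ge2^{-k}$, with the following property. Suppose that an algorithm sees the model only through next-token queries, and that on every member it produces a feasible set of mass at least $2^{1-(1-\alpha)T}$ and draws one sample. Then on some member it makes at least $2^k/(3T)-1$ queries in expectation.*

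*Proof.* See Appendix A.5. ∎

Take $k$ to be a small multiple of $T$. Then exponentially many queries are needed to guarantee any fixed power of $\Gamma^*$.

## 5 Text-Level Top-H Decoding Method

By Theorems 1 and 2, it is enough to build a decoder for $Q_\tau$. Its next-token probabilities are ratios of sums over all continuations. We replace these sums by sums over short weighted *lookahead lists* $\mathcal Y_t\subseteq\mathcal V^{T-t}$, computed once in a backward pass.

> **Algorithm 1** Text-level top-H
>
> **Require:** a model with a $(D,C)$-screen, a budget $h$, accuracies $\varepsilon,\delta$
>
> **Ensure:** a set $S$ of texts and a sampler for $P_S$
>
> 1. Set $m=\lceil1/\varepsilon\rceil$, $\beta=m+1$ and $\eta=\delta/(16L)$. Take $J$ and $r$ from (6) in Appendix A.6.
> 2. Let $\mathcal Y_T$ contain the empty continuation with weight $1$.
> 3. For $t=T,\dots,1$:
>    - Let $\mathcal Y_{t-1}=\{vy: v\in\mathcal V,\ y\in\mathcal Y_t\}$, where $vy$ inherits the weight of $y$.
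>    - For $j=0,\dots,J-1$, consider its members of weight $2^j$. Set aside a screen of them, then a screen of those that remain, until $r$ screens are set aside or no members remain. Pair the rest, leaving at most one unpaired. In each pair, delete one member by a fair coin and double the weight of the other.
> 4. For each $\tau$ in a geometric grid, form the decoder (3) with $\phi=\phi_\tau$. Estimate its mean surprisal and compute a mass $\gamma$ that satisfies (2), as in Appendix A.7.
> 5. Round the pair with the largest $\gamma$ by Theorem 2.

Let $\Phi_\beta$ be the class of continuous nondecreasing functions $\phi:[0,\infty)\to[0,\infty)$, not identically zero, with $\phi(0)=0$ and $\phi(cz)\le c^\beta\phi(z)$ for all $c\ge1$. Every $\phi_\tau$ belongs to $\Phi_{m+1}$. Writing $w_y$ for the list weights, define

$$F_t(u)=\sum_{y\in\mathcal Y_t}w_y\,\phi(P(uy)),\qquad Q(x_t\mid x_{<t})=\frac{F_t(x_{\le t})}{\sum_{v}F_t(x_{<t}v)},\qquad \hat Z=F_0(\emptyset). \tag{3}$$

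We write $a=e^{\pm\eta}b$ for $e^{-\eta}b\le a\le e^\eta b$.

**Theorem 5 (Lookahead lists).** *Let $P$ have a $(D,C)$-screen, and let $\beta\ge1$ and $0<\eta<1$. Steps 2 and 3 take time $C^{O(\beta)}\mathrm{poly}(L,D,1/\eta)$. With probability at least $1-\eta$, simultaneously for all $\phi\in\Phi_\beta$ and all texts $x$,*
$$\hat Z\,Q(x)=e^{\pm\eta}\,\phi(P(x)).$$

*Proof.* See Appendix A.6. ∎

**Approximation Guarantee.** Theorems 1, 2 and 5 combine to give the main result.

**Theorem 6 (Main theorem).** *Let $P$ have size $L$ and a $(D,C)$-screen. Let $0<\varepsilon\le1$ and $0<\delta\le1/4$. Let the budget be a given $h\ge0$, or $h=\alpha H(P)$ for a given $\alpha\in(0,1)$. In time $(2C)^{O(1/\varepsilon)}\mathrm{poly}(L,D,1/\delta)$, one can produce a set $S$ that, with probability at least $1-\delta$, satisfies*

$$H(P_S)\le h,\qquad \Gamma_S\ \ge\ (\kappa(h)-\delta)\,\bar\Gamma(h)^{1+\varepsilon}\ \ge\ (\kappa(h)-\delta)\,\Gamma^*(h)^{1+\varepsilon}.$$

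*For a model of rank $d$, and so for every HMM with $d$ states, the time is $(2d)^{O(1/\varepsilon)}\mathrm{poly}(L,1/\delta)$.*

*Proof.* See Appendix A.7. ∎

Thus $D_{KL}(P_S\|P)$ is at most $1+\varepsilon$ times its minimum over feasible sets, plus $O(\delta+e^{-h})$. By Theorem 3(b), the exponent in the running time is optimal up to a constant factor under the randomized ETH.

**Exact Likelihood Thresholds.** One may instead want to keep *exactly* the texts with $P(x)\ge\tau$, which is the text-level form of a probability cutoff. Deciding whether this set is empty is already NP-hard for HMMs (Lyngsø and Pedersen, 2002). For each model, however, the difficulty is confined to a small set of thresholds. Let $\theta_0=\min_xs(x)$, and let $|E|$ denote Lebesgue measure.

**Theorem 7 (Exact truncation at most thresholds).** *Let $P,\varepsilon,\delta$ be as in Theorem 6. There is a set $E\subseteq[\theta_0,\infty)$, depending only on $P$ and $\varepsilon$, such that*
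$$|E\cap[\theta,\infty)|\le\varepsilon\log\frac1{P(s\le\theta)}\qquad\text{for all }\theta\ge\theta_0.$$
*In particular, $|E|\le\varepsilon\theta_0\le\varepsilon H(P)$. For every rational $\tau$ with $\log(1/\tau)\in[\theta_0,\infty)\setminus E$, one can produce the set $\{x:P(x)\ge\tau\}$, with probability at least $1-\delta$, within the time bound of Theorem 6.*

*Proof.* See Appendix A.8. ∎

## 6 Conclusions

Entropy-bounded truncation can be optimized over whole texts, with one budget shared among all positions and contexts. For low-rank models, a soft cutoff followed by implicit rounding keeps mass of order at least $(\Gamma^*)^{1+\varepsilon}$ and permits exact sampling. The lower bounds account for the loss in the exponent, the dependence of the time on $\varepsilon$, and the need for more than query access. The reduction itself holds for every language model, so an efficient decoder for soft truncations of another model class would extend the guarantee to that class.

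## A Proofs of Theorems

Sums involving $s$ range over the support of $P$. Auxiliary notation is local to each subsection.

### A.1 Proof of Lemma 1

(a) Splitting the matrix product after position $t$ gives $P(uy)=\langle a_u,b_y\rangle$ with $a_u,b_y\in\mathbb Q^d$. If $b_y=0$ for all $y\in Y$, return any member. Otherwise choose $B\subseteq Y$ whose vectors form a basis of the span of $\{b_y:y\in Y\}$.

While some $b_y$ has a coefficient of absolute value greater than $2$ in this basis, exchange the corresponding basis vector for $b_y$. Each exchange multiplies the Gram determinant by more than $4$. The Gram determinant of every such basis is a positive rational of polynomial bit length, so there are polynomially many exchanges.

At the end, all coefficients have absolute value at most $2$. Since probabilities are nonnegative,
$$P(uy)\le2\sum_{y'\in B}P(uy')\le2d\max_{y'\in B}P(uy').$$

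(b) Fix $u_0\in\mathcal V^t$ and return a $y^*\in Y$ that maximizes $P(y\mid u_0)$. For all $u$ and all $y\in Y$,
$$P(y\mid u)\le e^cP(y\mid u_0)\le e^cP(y^*\mid u_0)\le e^{2c}P(y^*\mid u).\qquad∎$$

### A.2 Proof of Theorem 1

Let $(Q^\circ,\Gamma)$ be an optimal fractional truncation, so that $\Gamma=\bar\Gamma(h)$. The normalizer $Z_\tau$ is continuous in $\tau$. It equals $1\ge\Gamma$ at $\tau=2^{-L}$, and
$$Z_1=\sum_xP(x)^{m+1}\le\max_xP(x)\le\Gamma.$$
Choose $\tau\in[2^{-L},1]$ with $Z_\tau=\Gamma$, and put $\theta=\log(1/\tau)$. Then
$$\Gamma Q_\tau(x)=P(x)\,e^{-m(s(x)-\theta)_+}\le P(x).$$
This gives the first condition of (2) for $\gamma=\Gamma^{1+1/m}\le\Gamma$.

On $\{s\le\theta\}$ we have $\Gamma Q_\tau=P\ge\Gamma Q^\circ$. Hence
$$\mathbb E_{Q_\tau}(\theta-s)_+\ \ge\ \mathbb E_{Q^\circ}(\theta-s)_+\ \ge\ \theta-\mathbb E_{Q^\circ}s.$$
By Jensen's inequality,
$$m\,\mathbb E_{Q_\tau}(s-\theta)_+\le\log\mathbb E_{Q_\tau}e^{m(s-\theta)_+}=\log\frac1\Gamma.$$
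Since $s=\theta-(\theta-s)_++(s-\theta)_+$, these two bounds give
$$\mathbb E_{Q_\tau}s\le\mathbb E_{Q^\circ}s+\frac1m\log\frac1\Gamma\le h+\Big(1+\frac1m\Big)\log\frac1\Gamma.$$
This is the second condition of (2). ∎

### A.3 Proof of Theorem 2

If $h\ge L$, return all texts. Otherwise put $\eta=\delta/(10L)$. We build an implicit pool of texts that can be sampled, and keep its most probable members.

**Step 1: the pool.** Partition $[0,1)$ into half-open intervals $I_x$ of length $Q(x)$, in lexicographic order of the texts. As in arithmetic coding, $T$ evaluations of $Q$ suffice to compute $I_x$ from $x$, or to *decode* a point into the text whose interval contains it.

For $x$ in the support of $P$, let $M(x)$ be the least member of $\{1,2,4,\dots\}$ with
$$M(x)\ge\frac{\gamma}{\eta P(x)}.$$
Since $\gamma\le1$, this is one of the $J=L+1+\lceil\log_2(1/\eta)\rceil$ values $2^0,\dots,2^{J-1}$.

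Set $b=\lceil\log_2(n^T/\eta)\rceil$ and $K=\lceil(J/\eta)^2\log(n^T/\eta)\rceil$. Draw independent shifts $\xi_1,\dots,\xi_K$, uniformly among the multiples of $2^{-b}$ in $[0,1)$. Define
$$c(x)=\#\Big\{(i,l):\ 1\le i\le K,\ \ 0\le l<M(x),\ \ \frac{l+\xi_i}{M(x)}\in I_x\Big\},\qquad \mu(x)=\frac{c(x)}{KM(x)}.$$
The pool is $U=\{x:c(x)>0\}$. The count $c(x)$ is computed from the endpoints of $I_x$ with $O(K)$ arithmetic operations.

The pool members with $M(x)=1$ are found by decoding the $K$ shifts. If there is one, it has $P(x)\ge\gamma$, and we return that singleton. Assume from now on that there is none. Then $M(x)<2\gamma/(\eta P(x))$ on $U$.

Each shift contributes at most $M(x)Q(x)+1$ to $c(x)$, so $\mu(x)\le Q(x)+1/M(x)$. Also $\mu(x)\ge1/(KM(x))$ on $U$. Therefore

$$\frac{\eta P(x)}{2K\gamma}\ \le\ \mu(x)\ \le\ \frac{(1+\eta)P(x)}{\gamma}\qquad(x\in U). \tag{4}$$

For any fixed subset $A$ of the support, $\mu(A)$ is an average of $K$ independent variables in $[0,J]$, since each grid size contributes at most $1$ per shift. For uniform $l$, the point $(l+\xi_i)/M$ is uniform among the multiples of $2^{-b}/M$. Hence $\mathbb E\mu(x)\ge Q(x)-2^{-b}$, and $\mathbb E\mu(A)\ge Q(A)-\eta$.

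There are at most $n^T$ nonempty sets of the form $\{s\le\theta\}$. By Hoeffding's inequality, with probability at least $1-\eta$, all of them satisfy $\mu(s\le\theta)\ge Q(s\le\theta)-2\eta$. On this event, the upper bound in (4) gives

$$P(U\cap\{s\le\theta\})\ge\gamma\,\big(Q(s\le\theta)-3\eta\big)\qquad\text{for all }\theta. \tag{5}$$

In particular, $P(U)\ge(1-3\eta)\gamma$.

**Step 2: sampling from the pool.** A *trial* chooses $M$ uniformly among the $J$ grid sizes, chooses $i$ and $l<M$ uniformly, and decodes $(l+\xi_i)/M$ into a text $x$. It fails unless $M(x)=M$. A given $x$ is decoded and passes this test with probability $\mu(x)/J$.

The trial then returns $x$ with probability $\eta P(x)/(2K\gamma\mu(x))$, which is at most $1$ by (4), and otherwise fails. So each $x\in U$ is returned with probability exactly
$$P(x)/W,\qquad W=2KJ\gamma/\eta.$$

**Step 3: feasible initial segments.** Order $U$ by decreasing probability, breaking ties lexicographically. For $z\in U$, let $S_z$ be the initial segment that ends at $z$, and let $g(z)=P(S_z)$. Put $\gamma'=(1-3\eta L)\gamma$. We claim that $S_z$ is feasible whenever
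$$g(z)\le\max\{\gamma',\ e^hP(z)\}.$$

If $g(z)\le e^hP(z)$, then (1) gives $H(P_{S_z})\le\log g(z)+s(z)\le h$.

Suppose instead that $g(z)\le\gamma'$. Both $S_z$ and $U\cap\{s\le\theta\}$ are initial segments of $U$, so (5) gives
$$P_{S_z}(s\le\theta)=\min\Big\{1,\frac{P(U\cap\{s\le\theta\})}{g(z)}\Big\}\ge Q(s\le\theta)-3\eta.$$
Integrating over $\theta\in[0,L]$ yields $\mathbb E_{P_{S_z}}s\le\mathbb E_Qs+3\eta L$. Since $\log g(z)\le\log\gamma-3\eta L$, feasibility follows from (1) and (2).

**Step 4: choosing the segment.** Run $N=\lceil(2KJ/\eta^2)^2\log(2n^T/\eta)\rceil$ trials. For $z\in U$, let $\hat g(z)$ be $W/N$ times the number of trials that return a member of $S_z$. By Hoeffding's inequality, with probability at least $1-\eta$,
$$|\hat g(z)-g(z)|\le\eta\gamma\qquad\text{for all }z\in U.$$
Assume this holds. At least one text is returned, because $P(U)>\eta\gamma$.

Compute a rational $\lambda\ge1$ with $(1-\eta)e^h\le\lambda\le e^h$. Call $z$ *safe* if
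$$\hat g(z)+\eta\gamma\le\max\{\gamma',\ \lambda P(z)\}.$$
There are two kinds of candidate:

- the set $S_z$, for each safe returned $z$, with score $\hat g(z)$;
- the singleton $\{z\}$, for each returned $z$, with score $P(z)$.

Output a candidate $S$ of highest score. It is feasible by Step 3, and its mass is at least its score minus $\eta\gamma$.

**Step 5: the mass.** Let $g^-$ be the mass of the longest initial segment of $U$ whose members are all safe. If $g^->\eta\gamma$, some member of this segment was returned, and the last such member has score at least $g^--\eta\gamma$. So in every case the highest score is at least $g^--\eta\gamma$.

If all of $U$ is safe, then $g^-\ge(1-3\eta)\gamma$. Otherwise let $z$ be the first unsafe member, so that
$$g(z)+2\eta\gamma>\max\{\gamma',\ \lambda P(z)\}.$$

If $z$ is the first member of $U$, then $P(z)=g(z)\ge(1-5\eta L)\gamma>\eta\gamma$. So $z$ was returned, and its singleton has score at least $(1-5\eta L)\gamma$.

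If $z$ is not first, then $g^-=g(z)-P(z)\ge P(z)$. This gives
$$g^-\ge g(z)/2\ge(\tfrac12-3\eta L)\gamma.$$
Using $P(z)<(g(z)+2\eta\gamma)/\lambda$ and $1/\lambda\le e^{-h}+2\eta$, we also get
$$g^-\ge(1-1/\lambda)\gamma'-2\eta\gamma\ge(1-e^{-h}-7\eta L)\gamma.$$

In all cases, $\Gamma_S\ge(\kappa(h)-9\eta L)\gamma\ge(\kappa(h)-\delta)\gamma$. The failure probability is at most $2\eta\le\delta$.

Membership in $S_z$ is tested by computing $c(x)$ and comparing $x$ with $z$. To sample, repeat trials until one returns a member of $S_z$. By Step 2, the law is exactly $P_{S_z}$. The expected number of trials is $W/\Gamma_S\le8KJ/\eta$. ∎

### A.4 Proof of Theorem 3

**Source problem.** Subset Sum asks whether some $x\in\{0,1\}^N$ satisfies $a\cdot x=b$. The standard reduction from 3-SAT (Cormen et al., 2009, §34.5.5) gives positive integers $a_1,\dots,a_N,b<4^N$, where $N$ is twice the total number of variables and clauses. These instances are therefore NP-hard. By the sparsification lemma (Impagliazzo et al., 2001), the randomized ETH implies that, for some $c_0>0$, they cannot be decided in randomized time $O(2^{c_0N})$.

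**The model.** We use fingerprints modulo primes. Let $R\ge2$, and let $\mathcal M$ consist of $1$ and the first $R-1$ primes. Define
$$f(x)=\#\{q\in\mathcal M:\ q\text{ divides }a\cdot x-b\},\qquad Z=\sum_xf(x),\qquad P_0=f/Z.$$
A solution has $f(x)=R$. Any other $x$ has $0<|a\cdot x-b|\le8^N$, and hence $1\le f(x)\le B$, where $B=3N+1$.

The distribution $P_0$ is a mixture of the uniform distributions on the sets $X_q=\{x:a\cdot x\equiv b\pmod q\}$, with weights $|X_q|/Z$. It is an HMM whose state consists of $q$ and the partial sum modulo $q$. There are $O(R^3)$ states. Dynamic programming computes $Z$ and the transition probabilities, which are ratios of completion counts, in time $\mathrm{poly}(N,R)$.

If $Z>B2^N$, a solution exists and we answer yes. Otherwise $2^N\le Z\le B2^N$. Then solutions have $P_0(x)\ge(R/B)2^{-N}$, and all other strings have $P_0(x)\le B2^{-N}$.

Put $M=\lceil\alpha N/(1-\alpha)\rceil$. Let $P$ generate $k$ independent blocks from $P_0$, followed by $kM$ uniform bits. Its length is $T=k(N+M)$, its size is $\mathrm{poly}(T,R)$, and
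$$h\le\alpha T\log2\le kM\log2.$$

**A good truncation reveals a solution.** Suppose that $x^*$ is a solution. At least $\lfloor e^h\rfloor$ texts begin with $k$ copies of $x^*$, and they are equally likely. Any $\lfloor e^h\rfloor$ of them form a feasible set, so
$$\Gamma^*(h)\ge\tfrac12e^h(R/B)^k2^{-T}.$$
A text in which no block is a solution has surprisal at least $s_0=\log(2^T/B^k)$.

Let $S$ be feasible and satisfy
$$\Gamma_S\ge4(B^2/R)^k\,\Gamma^*(h). \tag{$*$}$$
By (1), $\mathbb E_{P_S}s\le h-\log\Gamma_S\le s_0-\log2$. Surprisals are nonnegative, so $s_0>0$, and a sample from $P_S$ contains a solution with probability at least $(\log2)/s_0\ge1/T$.

Thus $O(T)$ samples find a solution with constant probability. By Markov's inequality, we may stop sampling after a constant multiple of the promised expected time. Solutions can be checked, so the error is one-sided.

**(a)** Take $R=2B^2$ and $k=(N+M)^{\lceil1/\zeta\rceil}$. For large $N$ we have $T^{1-\zeta}\le k-2$, so the assumed guarantee implies $(*)$. The model has size $\mathrm{poly}(N)$. Hence NP = RP.

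**(b)** Take $k=1$ and $R=16B^2\,2^{\lceil\varepsilon T\rceil}$. Since $\Gamma^*(h)\ge\max_xP(x)\ge2^{-T}$, the assumed guarantee again implies $(*)$. The size of the model and the time to build it are at most $2^{c\varepsilon N}\mathrm{poly}(N)$, where $c$ depends only on $\alpha$.

An algorithm with time $g(\varepsilon)L^{o(1/\varepsilon)}$ would therefore decide the instance, for each fixed $\varepsilon$, in time $2^{\rho(\varepsilon)N}\mathrm{poly}(N)$, where $\rho(\varepsilon)\to0$ as $\varepsilon\to0$. Choosing $\varepsilon$ with $\rho(\varepsilon)<c_0$ contradicts the randomized ETH. ∎

### A.5 Proof of Theorem 4

For $w\in\{0,1\}^k$, let the model emit $k$ uniform bits. If they equal $w$, it continues with zeros. Otherwise it continues with uniform bits. Two states suffice, recording whether a mismatch has occurred. The special text $w0^{T-k}$ has probability $2^{-k}$, so $\Gamma^*(h)\ge2^{-k}$.

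Every other text in the support has surprisal $T\log2$. By (1) and $h\le\alpha T\log2$, a feasible set of mass at least $2^{1-(1-\alpha)T}$ has mean surprisal at most $(T-1)\log2$. It therefore gives the special text conditional probability at least $1/T$. So the algorithm outputs that text with probability at least $2/(3T)$.

Choose $w$ uniformly. Fix the algorithm's coins and run it against the uniform model. Let $w_1,\dots,w_\nu$ be the distinct length-$k$ prefixes of its queries and its output, in order of appearance. The run on the true model agrees with this run until $w$ appears. Hence $\mathbb E\nu/2^k\ge2/(3T)$.

The true run reaches $w_i$ with probability at least $1-(i-1)2^{-k}$ over $w$. These probabilities sum to at least $\nu/2$, since $\nu\le2^k$. At most one $w_i$ comes from the output. The expected number of queries is therefore at least $\mathbb E\nu/2-1\ge2^k/(3T)-1$. ∎

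### A.6 Proof of Theorem 5

Set

$$J=1+\lfloor T\log_2n\rfloor,\qquad \Lambda=\log\frac{2TJn^T}{\eta},\qquad r=\Big\lceil2\Lambda\,C^{2\beta}\,(TJ/\eta)^2\Big\rceil. \tag{6}$$

**Size of the lists.** Call the processing of one pair $(t,j)$ a *round*. A round preserves the total weight of the list, which is at most $n^T$. So all weights lie in $\{2^0,\dots,2^{J-1}\}$. After round $(t,j)$, at most $rD+1$ members of $\mathcal Y_{t-1}$ have weight $2^j$, and later rounds add none. Each finished list thus has at most $(rD+1)J$ members, and each intermediate list has at most $n$ times as many. This gives the time bound.

**Error at a threshold.** Fix a round and condition on all earlier coins. For $u\in\mathcal V^{t-1}$ and $\sigma>0$, define:

- $N(\sigma)$, the number of members $y$ of weight $2^j$ with $P(uy)\ge\sigma$ before the round;
- $k(\sigma)$, the number of those members that are paired;
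- $2^j\Delta(\sigma)$, the change during the round in the total weight of members with $P(uy)\ge\sigma$.

A pair contributes a fair sign to $\Delta(\sigma)$ if exactly one of its members meets the threshold, and zero otherwise. By Hoeffding's inequality,
$$|\Delta(\sigma)|\le\sqrt{2k(\sigma)\Lambda},$$
except with probability $2e^{-\Lambda}$. Only thresholds of the form $\sigma=P(uy)$ need to be checked, which gives at most $n^T$ pairs $(u,\sigma)$ in each of the $TJ$ rounds. So with probability at least $1-\eta$, the bound holds for all rounds, prefixes and thresholds. This event does not depend on $\phi$, and we assume it from now on.

Suppose that $k(\sigma)\ge1$. A paired member was present when each of the $r$ screens was chosen. Each screen therefore contains some $y'$ with $P(uy')\ge\sigma/C$. The screens are disjoint from each other and from the pairs, so
$$N(\sigma/C)\ge r+k(\sigma)\ge2\sqrt{r\,k(\sigma)}.$$
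If $k(\sigma)=0$, then $\Delta(\sigma)=0$. In both cases,
$$|\Delta(\sigma)|\le\sqrt{\Lambda/(2r)}\;N(\sigma/C).$$

**Error for a function.** Let $\phi\in\Phi_\beta$, and let $F$ be the sum of $w_y\phi(P(uy))$ over the list before the round. Since $\phi(z)=\int_{(0,\infty)}\mathbf 1[z\ge\sigma]\,d\phi(\sigma)$, the round changes $F$ by $2^j\int\Delta\,d\phi$. The absolute value of this change is at most
$$\sqrt{\frac{\Lambda}{2r}}\sum_{y:\,w_y=2^j}w_y\,\phi\big(C\,P(uy)\big)\ \le\ \sqrt{\frac{\Lambda}{2r}}\;C^\beta F\ \le\ \frac{\eta}{2TJ}\,F.$$
So each round multiplies $F$ by $e^{\pm\eta/(TJ)}$. Before the first round for $t$, the sum equals $\sum_vF_t(uv)$. After all $J$ rounds,

$$F_{t-1}(u)=e^{\pm\eta/T}\sum_vF_t(uv). \tag{7}$$

**The decoder.** The growth condition makes $\phi$ positive on $(0,\infty)$. By (7), every prefix of a text in the support has positive $F_t$, and so $\hat Z>0$. Also by (7), the denominator in (3) is positive at every prefix that the decoder reaches.

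Now $F_T(x)=\phi(P(x))$. Texts outside the support thus have $Q(x)=0$. For all other texts, (3) and (7) give
$$Q(x)=e^{\pm\eta}\prod_{t=1}^T\frac{F_t(x_{\le t})}{F_{t-1}(x_{<t})}=e^{\pm\eta}\,\frac{\phi(P(x))}{\hat Z}.\qquad∎$$

### A.7 Proof of Theorem 6

Suppose first that $h$ is given. If $h\ge L$, return all texts. Otherwise build the lists with $m=\lceil1/\varepsilon\rceil$, $\beta=m+1$ and $\eta=\delta/(16L)$. Use the grid
$$\tau_i=(1+\eta/m)^{-i},\qquad 0\le i\le\lceil2mL/\eta\rceil.$$
Every point of $[2^{-L},1]$ is within a factor $e^{\eta/m}$ of a grid point.

Let $Q_i$ and $\hat Z_i$ be given by (3) with $\phi=\phi_{\tau_i}$. They are rational and exactly computable. By sampling, compute $\hat c_i$ with $|\hat c_i-\mathbb E_{Q_i}s|\le\eta$ for all $i$. Since $0\le s\le L$, polynomially many samples achieve this with probability at least $1-\eta$. Assume that these estimates and the conclusion of Theorem 5 hold.

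Choose a rational $\gamma_i$ between $e^{-2\eta}$ and $e^{-\eta}$ times $\min\{\hat Z_i,\ e^{h-\hat c_i}\}$. Then
$$\gamma_iQ_i(x)\le\phi_{\tau_i}(P(x))\le P(x),\qquad \log\gamma_i+\mathbb E_{Q_i}s\le h.$$
So every $(Q_i,\gamma_i)$ is a fractional truncation.

Take $\tau$ from Theorem 1 and put $c=\mathbb E_{Q_\tau}s\le L$. By that theorem and its proof, both $Z_\tau=\bar\Gamma(h)$ and $e^{h-c}$ are at least $\bar\Gamma(h)^{1+\varepsilon}$. Choose $i$ with $\tau_i=e^{\pm\eta/m}\tau$. Then $\phi_{\tau_i}=e^{\pm\eta}\phi_\tau$, and hence
$$\hat Z_iQ_i(x)=e^{\pm2\eta}Z_\tau Q_\tau(x).$$
Summing over $x$ gives $\hat Z_i=e^{\pm2\eta}Z_\tau$, and so $Q_i\le e^{4\eta}Q_\tau$. It follows that $\hat c_i\le c+5\eta L+\eta$. Therefore
$$\gamma_i\ge e^{-8\eta L}\,\bar\Gamma(h)^{1+\varepsilon}\ge(1-\delta/2)\,\bar\Gamma(h)^{1+\varepsilon}.$$

Apply Theorem 2, with accuracy $\delta/2$, to the pair with the largest $\gamma_i$. The resulting set is feasible and has mass at least $(\kappa(h)-\delta)\bar\Gamma(h)^{1+\varepsilon}$. The failure probability is at most $2\eta+\delta/2\le\delta$. All list sizes, sample sizes and bit lengths are bounded by $C^{O(m)}\mathrm{poly}(L,D,m,1/\delta)$, which gives the time bound. Lemma 1(a) gives the bound for rank $d$.

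Now let $h=\alpha H(P)$. Estimating $H(P)=\mathbb E_Ps$ by sampling gives, with probability at least $1-\delta$, a rational $h'\ge0$ with $h-\delta\le h'\le h$. Run the algorithm with budget $h'$. Scaling $\gamma$ in (2) shows that $\bar\Gamma(h')\ge e^{-\delta}\bar\Gamma(h)$. Also $\kappa(h')\ge\kappa(h)-\delta$. The guarantee thus holds with $4\delta$ in place of $\delta$, and dividing $\delta$ by $4$ at the start completes the proof. ∎

### A.8 Proof of Theorem 7

Put $m=\lceil2/\varepsilon\rceil$ and define
$$G(\theta)=P(s\le\theta),\qquad Z(\theta)=\sum_xP(x)\,e^{-m(s(x)-\theta)_+}.$$
The function $Z$ is continuous, satisfies $Z\ge G$, and equals $1$ for $\theta\ge L$. Away from finitely many points, $Z'=m(Z-G)$. Integrating $(\log Z)'$ gives, for $\theta\ge\theta_0$,
$$\int_\theta^\infty\Big(1-\frac{G(v)}{Z(v)}\Big)\,dv=\frac1m\log\frac1{Z(\theta)}\le\frac1m\log\frac1{G(\theta)}.$$

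Let $E=\{\theta\ge\theta_0:G(\theta)<Z(\theta)/2\}$. The integrand is nonnegative and exceeds $1/2$ on $E$, which proves the bound on $|E\cap[\theta,\infty)|$. The bound on $|E|$ follows from $G(\theta_0)\ge e^{-\theta_0}$.

Now let $\theta=\log(1/\tau)\in[\theta_0,\infty)\setminus E$. Apply Theorem 5 with $\beta=m+1$ and $\eta=\min\{\delta,1/5\}$, and form $Q$ and $\hat Z$ from $\phi_\tau$. Draw $x\sim Q$ and reject it if $P(x)<\tau$. Otherwise accept it with probability $P(x)/(2\hat ZQ(x))$. This is at most $e^\eta/2<1$, because $\phi_\tau(P(x))=P(x)$.

Each text with $P(x)\ge\tau$ is drawn and accepted with probability exactly $P(x)/(2\hat Z)$. So the first accepted text has the required law. Since $\hat Z\le e^\eta Z(\theta)$, each attempt succeeds with probability
$$\frac{G(\theta)}{2\hat Z}\ge\frac{e^{-\eta}}4\ge\frac15.$$
Membership is tested by evaluating $P(x)$. ∎

## B Limitations

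The results are theoretical, and no experiments were run. The polynomials in the running time are large and have not been optimized. Theorems 5 to 7 require a screen. We construct one for explicitly given low-rank models and for models with fading memory, but not for general transformers. Theorem 4 shows that some assumption beyond next-token access is unavoidable. Finally, entropy and retained mass are proxies for creativity and coherence, and the theorems make no claim about human judgments of the generated text.
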